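# On the Strong Duality in Linear Quadratic Regulators with Arbitrary Dynamics and Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the duality gap of the nonconvex linear quadratic regulator (LQR) problem in continuous and discrete time. Watanabe and Zheng proved that the gap is zero under stabilizability, detectability, $Q\succeq0$, and $R\succ0$. We remove all four conditions: for every plant, symmetric weight, and initial covariance, the gap is zero whenever the primal and dual problems are both feasible. We also determine the primal value in all remaining cases, and characterize the plants and covariances for which strong duality holds for every weight. The proofs rest on two facts. The semidefinite program (SDP) relaxation is tight even when it is unbounded, and dual points on an invariant subspace extend approximately to the whole state space.

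## I. Introduction

The LQR problem [2] is nonconvex in the feedback gain, yet it has many features of a convex program. One of them is strong duality, which has been studied through SDPs in [3]–[7]. Watanabe and Zheng [1] recently placed both time domains in one nonconvex formulation. They proved a zero duality gap for any nonzero initial covariance $W\succeq0$, provided that $Q\succeq0$, $R\succ0$, $(A,B)$ is stabilizable, and $(Q^{1/2},A)$ is detectable. These conditions supply a maximal dual solution and a strictly feasible dual point.

Classical results allow some weakening. A feasible dissipation inequality has a maximal solution for controllable or stabilizable plants under more general weights [8]–[10]. The stabilizable case of our Theorem 1 with $W\succeq0$ is essentially contained in that theory. Primal strict feasibility is related to controllability in [4], [12], and Scherer [11] studied the solvability of Riccati inequalities with uncontrollable imaginary-axis modes. For a general plant, however, there may be no maximal solution and no strictly feasible point on either side. SDPs without strict feasibility can have a finite positive gap [13].

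Indefinite weights cause a second difficulty. A point of the SDP relaxation may require a randomized input [14]. Rank reduction [15] does not settle this issue, since for singular $W$ a point of rank at most $n$ need not come from a gain.

We obtain three results.

- The duality gap is zero whenever both problems are feasible, for any plant and weight (Theorem 1). This contains [1, Th. 1]. It also allows certain indefinite $W$, including all of them when the plant is controllable.
- We determine the primal value for all such data. This gives a necessary and sufficient condition for strong duality for every feasible LQR instance (Proposition 1).
- We give a necessary and sufficient condition on $(A,B,W)$ for strong duality to hold for all weights (Theorem 2).

Section II sets up the problem, Section III states the results, and Section IV proves them. Section V concludes, and the Appendix contains two technical proofs.

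## II. Problem formulation

### A. Continuous-time and discrete-time LQR problems

Consider the system
$$\dot x=Ax+Bu\quad\text{(CT)}\qquad\text{or}\qquad x_{t+1}=Ax_t+Bu_t\quad\text{(DT)},$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $n,m\ge1$, and $W=\mathbb E[x_0x_0^{\mathsf T}]$. Write $z=(x,u)$, and let
$$M=\begin{bmatrix}Q&N\\N^{\mathsf T}&R\end{bmatrix}\in\mathbb S^{n+m}$$
be any real symmetric matrix. A gain $K$ is *admissible* if, under $u=Kx$, the state tends to zero from every $x_0\in\operatorname{im}W$. Its cost $J(K)$ is the expected integral or sum of $z^{\mathsf T}Mz$ over $t\ge0$.

The stability boundary $\Gamma$ is the imaginary axis in CT and the unit circle in DT. Stable means Hurwitz in CT and Schur in DT.

### B. A unified reformulation of LQR

Let $E=[I\ \ 0]$ and $F=[A\ \ B]$. Composing the operator $\Psi$ of [1] with the plant gives
$$\mathcal L(Z)=\begin{cases}FZE^{\mathsf T}+EZF^{\mathsf T}&\text{(CT)}\\FZF^{\mathsf T}-EZE^{\mathsf T}&\text{(DT)}.\end{cases}$$
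We call a matrix *static* if it has the form
$$Z(K,X)=\begin{bmatrix}I\\K\end{bmatrix}X\begin{bmatrix}I\\K\end{bmatrix}^{\mathsf T},\qquad X\succeq0.$$
Equivalently, $Z\succeq0$ is static if and only if $\operatorname{im}Z\cap\ker E=\{0\}$. With the trace inner product, the primal problem of [1] for the weight $M$ is
$$p^\star=\inf_{K,\ X\succeq0}\ \langle M,Z(K,X)\rangle\quad\text{subject to}\quad\mathcal L(Z(K,X))+W=0.\tag{Primal}$$
We use the conventions $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

Let $\mathcal R_0$ be the reachable subspace of $(A,B)$. Let $\mathcal R$ be the smallest $A$-invariant subspace containing $\operatorname{im}B+\operatorname{im}W$. Set
$$\mathcal Z_0=\mathcal R_0\times\mathbb R^m,\qquad\mathcal Z_1=\mathcal R\times\mathbb R^m.$$
Denote by $A_{\rm e}$ and $A_{\rm u}$ the maps induced by $A$ on $\mathcal R/\mathcal R_0$ and $\mathbb R^n/\mathcal R$. They carry the uncontrollable modes that are excited and unexcited by $W$, respectively. Conditions on a map of the zero space hold vacuously.

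Our only standing assumption concerns $W$.

**Assumption 1.** $W\ne0$, and $W=W_+-W_-$ for some $W_\pm\succeq0$ with $\operatorname{im}W_-\subseteq\mathcal R_0$.

Every nonzero covariance satisfies this with $W_-=0$. If $(A,B)$ is controllable, so does every nonzero symmetric matrix.

### C. Problem statement

**Problem 1.** With no condition on $A$, $B$, or $M$, determine $p^\star$ and decide when a feasible instance of (Primal) has zero duality gap.

## III. Strong duality in LQR

### A. Lagrange dual formulation

Let $\mathcal L^*$ be the adjoint of $\mathcal L$, and put $U(P)=M+\mathcal L^*(P)$. The Lagrangian of (Primal) is $\langle P,W\rangle+\langle U(P),Z(K,X)\rangle$. Static matrices form a cone that contains $zz^{\mathsf T}$ whenever $Ez\neq0$, and such vectors $z$ are dense. Thus the infimum of the Lagrangian is $\langle P,W\rangle$ if $U(P)\succeq0$, and $-\infty$ otherwise. As in [1], the dual is
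$$d^\star=\sup_{P\in\mathbb S^n}\ \langle P,W\rangle\quad\text{subject to}\quad U(P)\succeq0.\tag{Dual}$$

### B. Strong duality and the optimal value

**Theorem 1 (Strong duality).** *Let $A$, $B$, and $M\in\mathbb S^{n+m}$ be arbitrary, and let Assumption 1 hold. If (Primal) and (Dual) are both feasible, then $p^\star=d^\star$.*

If $M\succeq0$, then $P=0$ is dual feasible. Hence every LQR problem with a semidefinite weight and a finite optimal value has zero duality gap.

*Remark 1.* Suppose that $W\succeq0$ and $U(P)\succeq0$ for some $P$. Then $p^\star$ is the infimum of $J$ over admissible gains. Indeed, an admissible $K$ and its closed-loop Gramian $X_K$ form a feasible pair of cost $J(K)$. Conversely, if $(K,X)$ is feasible, iterating the Lyapunov equation shows that $K$ is admissible and $X_K\preceq X$. Moreover,
$$\langle M,Z(K,X)\rangle-J(K)=\langle U(P),Z(K,X-X_K)\rangle\ge0.\qquad\square$$

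To describe the remaining cases, define the restricted dual
$$d^\star_{\mathcal R}=\sup_{P\in\mathbb S^n}\ \langle P,W\rangle\quad\text{subject to}\quad z^{\mathsf T}U(P)z\ge0\ \ \forall z\in\mathcal Z_1.\tag{1}$$
This is (Dual) for the plant restricted to $\mathcal R$. It involves only the restriction $P|_{\mathcal R}$ of the bilinear form $P$.

Call $z\in\mathbb C^{n+m}$ a *steady-state vector* if $Fz=\lambda Ez$ for some $\lambda\in\Gamma$ or, in CT only, if $Ez=0$. The frequency condition is
$$z^{\mathsf H}Mz\ge0\quad\text{for every steady-state vector }z.\tag{2}$$

**Proposition 1.** *Let Assumption 1 hold.*

1. *(Primal) is feasible if and only if $A_{\rm e}$ is stable.*
2. *If (Primal) is feasible, then $p^\star=d^\star_{\mathcal R}$ when (2) holds, and $p^\star=-\infty$ otherwise.*
3. *If (Primal) is feasible, then $p^\star\ne d^\star$ if and only if (2) holds, (1) is feasible, and (Dual) is infeasible.*

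The next theorem identifies the data for which no weight produces a gap, finite or infinite.

**Theorem 2.** *Let Assumption 1 hold. Then $p^\star=d^\star$ for every $M\in\mathbb S^{n+m}$ if and only if $A_{\rm e}$ is stable and $A_{\rm u}$ is diagonalizable over $\mathbb C$ with all eigenvalues in $\Gamma$.*

The condition holds for every controllable plant, and for every stabilizable plant when $W\succ0$. A similar condition on uncontrollable modes appears in the nonstrict Kalman–Yakubovich–Popov lemma of [4].

### C. Examples

All examples are in CT, and $e_i$ denotes a coordinate vector.

**Example 1 (No strict feasibility and no optimizer).** Let $A=\operatorname{diag}(0,-1,1)$, $B=e_1$, $W=\operatorname{diag}(1,1,0)$, and $z^{\mathsf T}Mz=(x_2+x_3)^2+u^2$. This instance is neither stabilizable nor detectable.

The primal constraint forces $Z_{22}=1/2$, $Z_{33}=0$, and $Z_{14}=-1/2$. The gains $u=-\epsilon x_1$ approach $p^\star=1/2$, which is not attained. Since $U(P)_{11}=0$, dual feasibility is equivalent to
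$$Pe_1=0,\qquad\begin{bmatrix}1-2P_{22}&1\\1&1+2P_{33}\end{bmatrix}\succeq0.$$
Thus $d^\star=1/2$ is not attained either, and there is no maximal dual solution. $\square$

**Example 2 (Both feasibility hypotheses are needed).** Let $W=e_1e_1^{\mathsf T}\in\mathbb S^2$.

For $A=-I$, $B=e_1$, and $z^{\mathsf T}Mz=2x_2u$, we have $p^\star=0$. If $U(P)\succeq0$, its last row forces $P_{11}=0$ and $P_{12}=-1$, and its first row then forces $P_{12}=0$. Hence $d^\star=-\infty$.

For $A=e_1e_2^{\mathsf T}$, $B=0$, and $z^{\mathsf T}Mz=u^2$, we have $p^\star=+\infty$. Dual feasibility forces $P_{11}=0$, so $d^\star=0$. $\square$

**Example 3 ($W$ cannot be arbitrary).** Take the stabilizable plant
$$\dot x_1=x_2+u,\qquad\dot x_2=-x_3,\qquad\dot x_3=x_2-x_3,$$
with $z^{\mathsf T}Mz=u^2$ and $W=-(e_2e_3^{\mathsf T}+e_3e_2^{\mathsf T})$. The solutions $Z\succeq0$ of $\mathcal L(Z)+W=0$ are
$$Z=a\,e_1e_1^{\mathsf T}+(e_2-e_4)(e_2-e_4)^{\mathsf T}+s\,e_4e_4^{\mathsf T},\qquad a,s\ge0.$$
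They are static exactly when $s=0$, so $p^\star=1$. In the dual, $U(P)_{11}=0$ forces $Pe_1=0$. Then $\langle P,W\rangle=-2P_{23}=-U(P)_{22}\le0$, so $d^\star=0$. $\square$

## IV. Proof of strong duality via restriction and extension

We first replace (Primal) by its SDP relaxation. After restriction to $\mathcal R$, the relaxation is strictly feasible and has the value of (1). We then extend dual points from $\mathcal R$ to $\mathbb R^n$ with arbitrarily small loss. Assumption 1 is in force throughout.

### A. The SDP relaxation and three lemmas

Define
$$\mathcal F=\{Z\succeq0:\mathcal L(Z)+W=0\},\qquad\mathcal C=\{Z\succeq0:\mathcal L(Z)=0\},$$
and let $p^\star_{\rm sdp}=\inf_{Z\in\mathcal F}\langle M,Z\rangle$. The dual of this SDP is (Dual). We use two standard facts.

- **Slater's theorem** [18, Th. 3.1]. A strictly feasible SDP has the same optimal value as its dual, possibly infinite.
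- **Separation.** Let $T$ be symmetric and let $\mathcal D$ be a subspace of symmetric matrices. If $T+\mathcal D$ contains no positive definite matrix, then some nonzero $Z\succeq0$ satisfies $Z\perp\mathcal D$ and $\langle T,Z\rangle\le0$.

The Cayley transform gives a common form for the two time domains. In DT, put $\tilde E=E$ and $\tilde F=F$. In CT, choose $\alpha>0$ outside the spectrum of $A$, and put
$$\tilde E=\frac{\alpha E-F}{\sqrt{2\alpha}},\qquad\tilde F=\frac{\alpha E+F}{\sqrt{2\alpha}}.$$
In both cases,
$$\mathcal L(Z)=\tilde FZ\tilde F^{\mathsf T}-\tilde EZ\tilde E^{\mathsf T},\qquad\mathcal Z_1=\tilde E^{-1}(\mathcal R),\qquad\tilde F\mathcal Z_1\subseteq\mathcal R.\tag{3}$$

Up to nonzero factors, the maps $\tilde F-\mu\tilde E$ with $|\mu|=1$ are the maps $F-\lambda E$ with $\lambda\in\Gamma$, together with $E$ in CT. The steady-state vectors are therefore the solutions of $\tilde Fz=\mu\tilde Ez$ with $|\mu|=1$. If $A_{\rm e}$ is stable, the Hautus test gives, after complexification,
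$$(\tilde F-\mu\tilde E)\,\mathcal Z_1^{\mathbb C}=\mathcal R^{\mathbb C}\qquad\text{for all }|\mu|=1.\tag{4}$$

**Lemma 1 (Feasible set).**

1. *For each $S\in\mathbb S^n$ with $\operatorname{im}S\subseteq\mathcal R_0$, some $Z\succeq0$ with range in $\mathcal Z_0$ satisfies $\mathcal L(Z)=S$. Moreover, $\mathcal C$ contains a matrix $Z_0$ with range exactly $\mathcal Z_0$.*
2. *$\mathcal F\ne\emptyset$ if and only if $A_{\rm e}$ is stable. In that case, $\mathcal F$ contains a matrix $Z_1$ with range exactly $\mathcal Z_1$.*
3. *$\mathcal C$ consists of the finite sums of matrices $\operatorname{Re}(zz^{\mathsf H})$ with $z$ a steady-state vector. Hence (2) holds if and only if $\langle M,\cdot\rangle\ge0$ on $\mathcal C$.*
4. *If $Z\succeq0$ and $\operatorname{im}\mathcal L(Z)\subseteq\mathcal R$, then $Z=Z'+Z''$ with $Z'\succeq0$, $\operatorname{im}Z'\subseteq\mathcal Z_1$, and $Z''\in\mathcal C$. This holds for any maps and subspaces satisfying (3).*

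The proof is in Appendix A. Statement 3 uses Rantzer's decomposition [16], and statement 1 is close to the strict feasibility result in [12].

**Lemma 2 (Tightness).** *For every $M$, we have $p^\star=p^\star_{\rm sdp}$ in $[-\infty,+\infty]$.*

**Lemma 3 (Extension).** *Suppose that (4) holds and (Dual) is feasible. For every $P_1$ feasible for (1), there are points $P^{(k)}$ feasible for (Dual) such that $P^{(k)}|_{\mathcal R}\to P_1|_{\mathcal R}$.*

### B. Proofs of Theorems 1 and 2 and Proposition 1

*Proof of Theorem 1 and Proposition 1.* Lemmas 1(2) and 2 give statement 1 of the proposition. Suppose now that (Primal) is feasible, so that (4) holds.

Let $\mathcal F_1$ be the set of points of $\mathcal F$ with range in $\mathcal Z_1$. Lemma 1(4) gives $\mathcal F=\mathcal F_1+\mathcal C$. Minimization over $\mathcal F_1$ is an SDP on $\mathcal Z_1$ whose dual is (1). It is strictly feasible by Lemma 1(2), so its value is $d^\star_{\mathcal R}$. By Lemma 1(3), the infimum over $\mathcal C$ is $0$ if (2) holds and $-\infty$ otherwise. Lemma 2 now gives statement 2.

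Suppose also that $U(P)\succeq0$ for some $P$. Then $\langle M,Z\rangle=\langle U(P),Z\rangle\ge0$ on $\mathcal C$. Thus (2) holds and $p^\star=d^\star_{\mathcal R}$. The dual objective depends only on the restriction to $\mathcal R$, so Lemma 3 gives $d^\star=d^\star_{\mathcal R}$. This proves Theorem 1.

Consequently, a feasible instance has a gap exactly when (Dual) is infeasible and $p^\star>-\infty$. With statement 2, this gives statement 3. $\square$

*Proof of Theorem 2.* **Sufficiency.** Take an eigenvector of $A_{\rm u}$ with eigenvalue $\lambda\in\Gamma$, represented by $x\in\mathbb C^n$. Then $(A-\lambda I)x\in\mathcal R^{\mathbb C}$. By (4), there is $z\in(x,0)+\mathcal Z_1^{\mathbb C}$ with $Fz=\lambda Ez$. Add the matrices $\operatorname{Re}(zz^{\mathsf H})$ obtained from an eigenbasis to $Z_1$. The result is a positive definite point of $\mathcal F$. Slater's theorem and Lemma 2 give $p^\star=d^\star$ for every $M$.

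**Necessity.** If $A_{\rm e}$ is not stable, then $p^\star=+\infty$. For $M=-I$, we have $\langle U(P),Z_0\rangle<0$ for every $P$, so $d^\star=-\infty$.

Suppose that $A_{\rm e}$ is stable but the condition on $A_{\rm u}$ fails. Take the span of the real and imaginary parts of the eigenvectors of $A_{\rm u}$ with eigenvalues in $\Gamma$. Its preimage $\mathcal R'\supseteq\mathcal R$ in $\mathbb R^n$ is $A$-invariant and has codimension $k\ge1$. By Lemma 1(3) and (4), every point of $\mathcal F$ has range in $\mathcal Z'=\mathcal R'\times\mathbb R^m$.

Consider the weights $M=T+T^{\mathsf T}$, where $T$ vanishes on $\mathcal Z_0^\perp$ and has range in $(\mathcal Z')^\perp$. They all give $p^\star=0$. With $n_0=\dim\mathcal R_0$, these matrices $T$ form a space of dimension $(n_0+m)k$.

Suppose that $U(P)\succeq0$ for such a weight. Since $\langle U(P),Z_0\rangle=0$, the matrix $U(P)$ annihilates $\mathcal Z_0$. Therefore
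$$Tz=-\mathcal L^*(P)z\qquad\text{for all }z\in\mathcal Z_0.\tag{5}$$
In particular, $w^{\mathsf T}\mathcal L^*(P)z=0$ for $w\in\mathcal Z'$ and $z\in\mathcal Z_0$. Hence $y(t)^{\mathsf T}Px(t)$ is constant along any two trajectories with $y(t)\in\mathcal R'$ and $x(t)\in\mathcal R_0$. Steering $x$ to zero shows that $P\mathcal R_0\subseteq(\mathcal R')^\perp$.

By (5), $T$ is a linear function of the map $P:\mathcal R_0\to(\mathcal R')^\perp$. The matrices $T$ with a feasible dual thus lie in a subspace of dimension at most $n_0k<(n_0+m)k$. Every other $T$ gives $p^\star=0$ and $d^\star=-\infty$. $\square$

### C. Proof of Lemma 2

Clearly $p^\star\ge p^\star_{\rm sdp}$, so we may assume $\mathcal F\ne\emptyset$. Put
$$\mathcal N=\ker E\quad\text{(CT)},\qquad\mathcal N=\ker F\cap\mathcal Z_0\quad\text{(DT)}.$$
Since $F\mathcal Z_0=\mathcal R_0$, we have $\dim\mathcal N=m$ in both cases. Call a weight *regular* if the pairing $(v,e)\mapsto v^{\mathsf T}Me$ on $\mathcal N\times\ker E$ is nondegenerate.

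**Step 1: Regular weights are dense.** More generally, take two subspaces of equal dimension in a finite-dimensional space. Choose bases $(v_i)$ and $(w_i)$ that begin with the same basis of their intersection. The union of the two bases is linearly independent, so some symmetric form has $M(v_i,w_j)=\delta_{ij}$. Thus $\det[M(v_i,w_j)]$ is a nonzero polynomial in $M$, and it is nonzero on a dense set.

**Step 2: For a regular weight, every minimizer over $\mathcal F$ is static.** Suppose that a minimizer $Z$ is not static. Then $Z\succeq ee^{\mathsf T}$ for some nonzero $e\in\ker E$. For $v\in\mathcal N$, both time domains give
$$\mathcal L(ev^{\mathsf T}+ve^{\mathsf T})=0,\qquad\operatorname{im}\mathcal L(vv^{\mathsf T})\subseteq\mathcal R_0.$$
By Lemma 1(1), choose $Z_v\succeq0$ with $\mathcal L(Z_v)=-\mathcal L(vv^{\mathsf T})$. Then
$$Z-ee^{\mathsf T}+(e+tv)(e+tv)^{\mathsf T}+t^2Z_v\in\mathcal F\qquad\text{for all }t\in\mathbb R.$$
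Optimality at $t=0$ gives $v^{\mathsf T}Me=0$. This holds for all $v\in\mathcal N$, contradicting regularity.

**Step 3: Tightness when (2) holds.** Choose $\Delta_k\succ0$ with $\Delta_k\to0$ and $M+\Delta_k$ regular. The functional $\langle M+\Delta_k,\cdot\rangle$ is positive on $\mathcal C\setminus\{0\}$, and $\mathcal C$ is the recession cone of the closed convex set $\mathcal F$. The functional therefore attains its minimum at some $Z^{(k)}\in\mathcal F$, which is static by Step 2. For every $Z\in\mathcal F$,
$$p^\star\le\langle M,Z^{(k)}\rangle\le\langle M+\Delta_k,Z^{(k)}\rangle\le\langle M+\Delta_k,Z\rangle\to\langle M,Z\rangle.$$
Hence $p^\star\le p^\star_{\rm sdp}$. Taking $M=0$ also shows that $\mathcal F$ contains a static point.

**Step 4: Tightness when (2) fails.** Appendix B uses Steps 1–3 to show that $p^\star=-\infty$ in this case. $\square$

### D. Proof of Lemma 3

The argument is in the spirit of facial reduction [17]. We prove the lemma for any linear maps $\tilde E,\tilde F:\mathcal Z\to\mathcal X$ between finite-dimensional real spaces, and any subspaces satisfying (3) and (4). View $M$ and $P$ as symmetric bilinear forms, so that
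$$U(P)(z,w)=M(z,w)+P(\tilde Fz,\tilde Fw)-P(\tilde Ez,\tilde Ew).$$
Only the restriction of $P_1$ matters, and we regard it as a form on $\mathcal R$.

Let $U(P_0)\succeq0$. Replacing $M$ by $U(P_0)$ and translating all dual points by $-P_0$, we may assume $M\succeq0$. We use induction on $\dim\mathcal Z$. The case $\dim\mathcal Z=0$ is trivial.

**Case 1: $\langle M,Z\rangle>0$ for all nonzero $Z\in\mathcal C$.** Separation gives $P_+$ with $U(P_+)\succ0$. For $0<\epsilon<1$, let $\hat P$ be any extension to $\mathcal X$ of $(1-\epsilon)P_1+\epsilon P_+|_{\mathcal R}$. Then $U(\hat P)$ is positive definite on $\mathcal Z_1$.

We claim that $U(\hat P+D)\succ0$ for some $D$ with $D|_{\mathcal R}=0$. Otherwise, separation gives a nonzero $Z\succeq0$ with $\operatorname{im}\mathcal L(Z)\subseteq\mathcal R$ and $\langle U(\hat P),Z\rangle\le0$. But Lemma 1(4) yields
$$\langle U(\hat P),Z\rangle=\langle U(\hat P),Z'\rangle+\langle M,Z''\rangle>0,$$
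a contradiction. Letting $\epsilon\to0$ finishes this case.

**Case 2: $\langle M,Z\rangle=0$ for some nonzero $Z=VV^{\mathsf T}\in\mathcal C$.** Then $MV=0$. Since $(\tilde FV)(\tilde FV)^{\mathsf T}=(\tilde EV)(\tilde EV)^{\mathsf T}$, there is an orthogonal $O$ with
$$\tilde FV=\tilde EVO.\tag{6}$$
Put $\mathcal V=\operatorname{im}V$ and $\mathcal Y=\tilde E\mathcal V=\tilde F\mathcal V$. The maps $\tilde E,\tilde F$ descend to maps $\mathcal Z/\mathcal V\to\mathcal X/\mathcal Y$, and $M$ descends to a positive semidefinite form. The subspace $(\mathcal R+\mathcal Y)/\mathcal Y$ has preimage $(\mathcal Z_1+\mathcal V)/\mathcal V$ under the induced $\tilde E$. These subspaces inherit (3) and (4).

We show that $P_1$ descends as well, that is,
$$P_1(y,r)=0\qquad\text{for all }y\in\mathcal R\cap\mathcal Y,\ r\in\mathcal R.\tag{7}$$
By (3) and (6), the subspace $\{c:\tilde EVc\in\mathcal R\}$ is $O$-invariant. Its complexification is therefore spanned by eigenvectors of $O$. For such an eigenvector, write $Oc=\mu c$, $z=Vc$, and $y=\tilde Ez$. Then $|\mu|=1$, $z\in\mathcal Z_1^{\mathbb C}$, and $\tilde Fz=\mu y$.

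Extend the forms to be conjugate-linear in their first argument. We have $U(P_1)(z,z)=(|\mu|^2-1)P_1(y,y)=0$. Since $U(P_1)$ is positive semidefinite on $\mathcal Z_1$, every $w\in\mathcal Z_1^{\mathbb C}$ satisfies
$$0=U(P_1)(z,w)=\bar\mu\,P_1\big(y,(\tilde F-\mu\tilde E)w\big).$$
By (4), $P_1(y,\cdot)$ vanishes on $\mathcal R^{\mathbb C}$. These vectors $y$ span $(\mathcal R\cap\mathcal Y)^{\mathbb C}$, which proves (7).

Thus $P_1$ induces a feasible point of (1) for the quotient problem. By induction, this point is a limit of restrictions of dual feasible forms on $\mathcal X/\mathcal Y$. Their pullbacks to $\mathcal X$ are feasible for (Dual), and their restrictions to $\mathcal R$ converge to $P_1$. $\square$

## V. Conclusion

In both time domains, feasibility of the primal and dual LQR problems already implies strong duality. We also determined the primal value, described every gap that can occur for a feasible instance, and characterized the data for which no weight creates a gap. When (Primal) is infeasible, the dual value can still be finite, as in Example 2. We have not determined that value in general.

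## Appendix

### A. Proof of Lemma 1

**Statement 1.** For a trajectory from time $0$ to time $T$, the matrix $Z=\int_0^Tzz^{\mathsf T}dt$ (CT) or $Z=\sum_{t<T}z_tz_t^{\mathsf T}$ (DT) satisfies
$$\mathcal L(Z)=x(T)x(T)^{\mathsf T}-x(0)x(0)^{\mathsf T}.$$
Every $x\in\mathcal R_0$ can be reached from zero and steered to zero within $\mathcal R_0$. This realizes $S=\pm xx^{\mathsf T}$, and sums realize every required $S$.

Let $\Pi_0$ be the orthogonal projector onto $\mathcal Z_0$. Apply the first assertion to $S=-\mathcal L(\Pi_0)$, and set $Z_0=\Pi_0+Z$.

**Statement 2.** Let $\pi:\mathbb R^n\to\mathbb R^n/\mathcal R_0$ be the quotient map, and let $\hat A$ be the map induced by $A$. Put $\hat W=\pi W\pi^{\mathsf T}=\pi W_+\pi^{\mathsf T}\succeq0$. Since $\pi W=\pi W_+$, we have $\operatorname{im}\hat W=\pi(\operatorname{im}W)$. Hence the smallest $\hat A$-invariant subspace containing $\operatorname{im}\hat W$ is $\mathcal R/\mathcal R_0$.

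If $Z\in\mathcal F$, then $\pi EZE^{\mathsf T}\pi^{\mathsf T}\succeq0$ solves the Lyapunov equation for $(\hat A,\hat W)$. It therefore dominates all finite-horizon Gramians of this pair. So $\operatorname{im}\hat W$ lies in the stable subspace of $\hat A$, and $A_{\rm e}$ is stable.

Conversely, let $A_{\rm e}$ be stable. Choose $K$ so that $A+BK$ is stable on $\mathcal R$. Since $\operatorname{im}W_+\subseteq\mathcal R$, the infinite-horizon Gramian $X$ of $(A+BK,W_+)$ exists and has range in $\mathcal R$. By statement 1, choose $Z_-\succeq0$ with range in $\mathcal Z_0$ and $\mathcal L(Z_-)=W_-$. Then
$$Z_1=Z(K,X)+Z_-+Z_0\in\mathcal F.$$
Its range lies between $\mathcal Z_0$ and $\mathcal Z_1$. Moreover, $\hat X=\pi X\pi^{\mathsf T}$ is the Gramian of $(\hat A,\hat W)$ and has range $\mathcal R/\mathcal R_0$. Hence $\operatorname{im}Z_1=\mathcal Z_1$.

**Statement 3.** By (3), every steady-state vector gives $\operatorname{Re}(zz^{\mathsf H})\in\mathcal C$. Conversely, if $Z=VV^{\mathsf T}\in\mathcal C$, then (6) holds for some orthogonal $O$. Let $(c_j)$ be a complex orthonormal eigenbasis of $O$. The vectors $z_j=Vc_j$ are steady-state vectors, and $Z=\sum_j\operatorname{Re}(z_jz_j^{\mathsf H})$.

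**Statement 4.** Write $Z=VV^{\mathsf T}$, $G=\tilde EV$, and $H=\tilde FV$. Let $T$ be a matrix with kernel $\mathcal R$. The hypothesis reads
$$TGG^{\mathsf T}=THH^{\mathsf T}.\tag{8}$$
Thus $S:=(TG)(TG)^{\mathsf T}=(TH)(TH)^{\mathsf T}$, and $TG$ and $TH$ have equal rank. By (3), $\ker TG\subseteq\ker TH$, so the two kernels coincide. The orthogonal projector onto their orthogonal complement is
$$\Pi=(TG)^{\mathsf T}S^\dagger TG=(TH)^{\mathsf T}S^\dagger TH,$$
where $S^\dagger$ is the pseudoinverse. Together with (8), these two expressions give $G\Pi G^{\mathsf T}=H\Pi H^{\mathsf T}$. Therefore $Z''=V\Pi V^{\mathsf T}\in\mathcal C$. The remainder $Z'=V(I-\Pi)V^{\mathsf T}\succeq0$ has range in $V(\ker TG)\subseteq\mathcal Z_1$. $\square$

### B. Unboundedness when the frequency condition fails

Let $\mathcal F\ne\emptyset$, and let $z$ be a steady-state vector with $z^{\mathsf H}Mz<0$. We prove that $p^\star=-\infty$. Write $x=Ez$.

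**Reduction.** We may assume that one of the following holds.

- (a) Either $z$ is real and $x\neq0$, or $\lambda\notin\mathbb R$ and $\operatorname{Re}x,\operatorname{Im}x$ are linearly independent.
- (b) $z=(0,u)$ is real.

Indeed, if $x=0$ or $\lambda$ is real, replace $z$ by its real or imaginary part. The only remaining case has $\lambda\notin\mathbb R$ and, after scaling, $x$ real and nonzero. Write $z=g+\lambda h$ with $g,h$ real. Then
$$Eg=x,\qquad Eh=0,\qquad Fg=0,\qquad Fh=x.\tag{9}$$
In CT, $g$ and $h$ are steady-state vectors, and $z^{\mathsf H}Mz=g^{\mathsf T}Mg+|\lambda|^2h^{\mathsf T}Mh$. In DT, $g\pm h$ are steady-state vectors, and $z^{\mathsf H}Mz$ is a convex combination of the two numbers $(g\pm h)^{\mathsf T}M(g\pm h)$. In either case, a real steady-state vector violates (2).

**Case (a).** Put $\mathcal V=\operatorname{span}\{\operatorname{Re}z,\operatorname{Im}z\}$ and $Z_\infty=\operatorname{Re}(zz^{\mathsf H})$, so that $\langle M,Z_\infty\rangle<0$.

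Every element of $\mathcal C$ with range in $\mathcal V$ is a multiple of $Z_\infty$. This is clear for real $z$. Otherwise, such an element has the form $aZ_\infty+\operatorname{Re}(\beta zz^{\mathsf T})$ with $a\in\mathbb R$ and $\beta\in\mathbb C$. Its image under $\mathcal L$ is $\operatorname{Re}(\kappa\beta xx^{\mathsf T})$, where $\kappa=2\lambda$ in CT and $\kappa=\lambda^2-1$ in DT. Since $\kappa\neq0$ and $x,\bar x$ are independent, we get $\beta=0$.

The map $E$ is injective on $\mathcal V$, and so is $F$ in DT. Thus $\mathcal N$ and $\ker E$ embed in $\mathbb R^{n+m}/\mathcal V$. By Step 1 of Section IV-C, some positive definite form on this quotient pairs them nondegenerately. Its pullback is a regular weight $M_0\succeq0$ with kernel $\mathcal V$.

Suppose that $\langle M_0,\cdot\rangle$ attains its minimum over $\mathcal F$ at $Z$. Then all points $Z+\tau Z_\infty$ with $\tau\ge0$ are minimizers, so they are static by Step 2. Their $M$-cost tends to $-\infty$.

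Suppose instead that the minimum is not attained. Step 3 gives a static minimizing sequence $Z^{(k)}$ for $M_0$, and necessarily $\operatorname{tr}Z^{(k)}\to\infty$. Every limit point of $Z^{(k)}/\operatorname{tr}Z^{(k)}$ lies in $\mathcal C$ and is orthogonal to $M_0$. It therefore equals $Z_\infty/\operatorname{tr}Z_\infty$. Hence $\langle M,Z^{(k)}\rangle\to-\infty$.

**Case (b).** Here $u^{\mathsf T}Ru<0$. Put $b=Bu$. In DT, the steady-state equation gives $b=0$, so only the first of the following three cases occurs.

*(i) $b=0$.* Take a feasible pair $(K,X)$, which exists by Step 3. Since $W\ne0$, we have $c^{\mathsf T}Xc>0$ for some $c$. The pairs $(K+\tau uc^{\mathsf T},X)$ are feasible. Their cost is quadratic in $\tau$ with leading coefficient $(u^{\mathsf T}Ru)(c^{\mathsf T}Xc)<0$.

*(ii) $b\ne0$ and $\dim\mathcal R_0\ge2$.* We reduce to (a). For $w\in\mathbb C^m$ with $w^{\mathsf H}Rw<0$, put $x_\omega=(i\omega I-A)^{-1}Bw$. The steady-state vector $(x_\omega,w)$ violates (2) for large $\omega$.

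If $\operatorname{rank}B\ge2$, take $w=u+i\epsilon u'$, with $Bu'$ independent of $b$ and $\epsilon>0$ small. Since $i\omega x_\omega\to Bw$, the real and imaginary parts of $x_\omega$ are independent for large $\omega$.

If $\operatorname{rank}B=1$, take $w=u$. Suppose that $x_\omega\ne0$ were a multiple of a real vector $x$. Then (9) would give $x\in\operatorname{im}B$ and $Ax\in\operatorname{im}B$, forcing $\dim\mathcal R_0=1$. Thus (a) applies again.

*(iii) $b\ne0$ and $\dim\mathcal R_0=1$.* Choose $c$ with $c^{\mathsf T}b=1$ and $\sigma:=c^{\mathsf T}Wc\ne0$. This is possible because a nonzero quadratic form cannot vanish on the whole hyperplane $c^{\mathsf T}b=1$.

On $\mathcal R$, use the coordinates $\xi=c^{\mathsf T}x$ and $\eta=\pi x$, and apply the input $(v-c^{\mathsf T}Ax)u$ with $v$ scalar. Then
$$\dot\xi=v,\qquad\dot\eta=A_{\rm e}\eta,\qquad W=\begin{bmatrix}\sigma&W_{12}\\W_{12}^{\mathsf T}&\hat W\end{bmatrix},$$
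where $\eta$ is absent if $\mathcal R=\mathcal R_0$. The Gramian $\hat X$ from Appendix A is positive definite on $\mathcal R/\mathcal R_0$. For $\epsilon>0$, take
$$v=-\frac{\sigma}{2\epsilon}\,\xi-W_{12}\hat X^{-1}\eta,\qquad X=\operatorname{diag}(\epsilon,\hat X),$$
and extend the gain linearly to $\mathbb R^n$. Direct substitution verifies the Lyapunov equation.

As $\epsilon\to0$, all second moments of $(\xi,\eta,v)$ stay bounded except that of $v$, which is $\sigma^2/(4\epsilon)+O(1)$. The cost is therefore
$$\frac{\sigma^2}{4\epsilon}\,u^{\mathsf T}Ru+O(1)\to-\infty.$$
This completes the proof of Lemma 2. $\square$
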